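# Misclassification, Curvature and Thin Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is of limited use if a small amount of noise is likely to change its decision. The report *Robustness of Deep Learning Models and Differential Geometry* bounds the probability of this event in terms of the area and curvature of the decision boundary, by way of Weyl's tube formula. We obtain the same bound, with the same constant, by placing a thin cone at every point of the boundary and counting the total volume of the cones in two ways. The proof uses the triangle inequality, Tonelli's theorem and Fatou's lemma. It needs no tube formula, area formula or determinant. We also show that the bound is attained, and that its covering hypothesis must be taken in the one-sided form used in the original proof, since the two-sided form printed there admits a counterexample.

## 1 Introduction

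The inputs of a Deep Learning model are rarely exact. A camera adds noise to every image, and a telescope to every light curve. Since neural networks can change their output under very small perturbations [9], it is natural to ask how often noise will do this. The shape of the decision boundary is known to matter [2]. The main result of the report [10], its Theorem 3.6, gives an explicit answer for noise that is uniform in a ball. It bounds the probability of misclassification using the distance to the boundary, the area of the boundary, and the gradient and Hessian of the classifier. It is deduced from a companion result, Theorem 3.5, on the probability of landing near the boundary.

The difficulty in both theorems is to bound the volume of a tube around a hypersurface. In [10] this is done by quoting Lotz's version [6, Theorem 3.1] of Weyl's formula [11]. The elementary symmetric functions of the principal curvatures are then estimated one by one, the estimates are summed, and the curvatures are related to the Hessian in local coordinates. Lotz's inequality also underlies the recent bounds for Pfaffian networks in [5].

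The shortest earlier route that we know avoids the symmetric functions. One shows that the normal map has Jacobian $\prod_i(1+t\kappa_i)$, bounds this product, and applies the area formula. This is the Euclidean case of the method of Heintze and Karcher [3]. Paxton and Vixie [8, Section 3.3, equation (8)] write it out for exactly the expression needed here. The computation is brief because it quotes the area formula, that is, a change of variables theorem for a map which can fold and have critical points.

Our proof removes both the Jacobian and the area formula. Imagine a torch with a narrow, slowly widening beam fixed at every point of the boundary. If the beams widen faster than the normals spread apart, then each point of the tube is lit by a whole patch of torches. The tube therefore cannot be large, since the total amount of light is known. This argument takes about a dozen lines (Lemma 3.1), and it explains the form of the bound: the curvature factor is the volume of a truncated cone divided by the area of its base.

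Bounding the volume of a neighbourhood by means of a lower bound on the measure of small balls is a standard device in the study of Minkowski content; see [7, Chapter 5] and [1, Section 2.13]. Our contribution is to use it with cones, which gives the sharp constant at every tube radius. We have not seen this done elsewhere. The nearest point argument below is also standard (see [5, Proposition 3.5]), and the reduction to a one-sided tube is the idea of [10]. For tubes around curves in spheres, other alternative derivations appear in [4]. None of these works is needed to check the proofs.

## 2 Theory

This section fixes the setting and records two facts from first-order calculus.

### 2.1 Preliminaries

We write $\mathbb B(x,r)$ for the open Euclidean ball in $\mathbb R^d$. The symbol $\operatorname{vol}$ denotes Lebesgue measure in $\mathbb R^d$, and surface area for subsets of a hypersurface. Let $b_r$ be the volume of a $(d-1)$-dimensional ball of radius $r$. (When $d=1$, area counts points and $b_r=1$.)

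As in [10], the class $k$ is described by a score difference $g$, such as $f_k-f_j$. The predicted label $\hat k(x)$ equals $k$ where $g(x)>0$ and differs from $k$ where $g(x)<0$. The decision boundary
$$\Sigma=\{x\in\mathbb R^d: g(x)=0\}$$
is assumed to be a regular hypersurface. Precisely, we need $g$ to be continuous on $\mathbb R^d$ and $C^2$ near $\Sigma$, with $\nabla g\ne0$ on $\Sigma$. We use the unit normal that points out of class $k$,
$$n=-\frac{\nabla g}{\|\nabla g\|}.$$

**Definition 2.1 (Tubes).** For a relatively open set $\mathcal M\subseteq\Sigma$ and $\varepsilon>0$, let
$$T_\pm(\mathcal M,\varepsilon)=\{q\pm t\,n(q): q\in\mathcal M,\ 0\le t\le\varepsilon\},\qquad T(\mathcal M,\varepsilon)=T_+(\mathcal M,\varepsilon)\cup T_-(\mathcal M,\varepsilon).$$
The segments making up $T_+$ start into the misclassified region.

**Definition 2.2 (Curvature constants).** Let $H_q(g)$ be the Hessian of $g$ at $q$. Let $S_q$ be the shape operator, which is the restriction of $-Dn(q)$ to the tangent space at $q$. Using operator norms, set
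$$\kappa^*=\sup_{q\in\mathcal M}\|S_q\|,\qquad \lambda^*=\sup_{q\in\mathcal M}\frac{\|H_q(g)\|}{\|\nabla g(q)\|}.$$

These are the constants of [10], where the largest eigenvalue must be understood as largest in absolute value (see Example 4.1). We assume that they and $\operatorname{vol}(\mathcal M)$ are finite whenever they appear in a bound. Finally, put
$$F(\lambda,\varepsilon)=\int_0^\varepsilon(1+\lambda s)^{d-1}\,ds=\frac{(1+\lambda\varepsilon)^d-1}{\lambda d},$$
where the last expression is read as $\varepsilon$ if $\lambda=0$.

### 2.2 The boundary near a point

Fix $q\in\mathcal M$. Near $q$, the set $\mathcal M$ is the graph over its tangent hyperplane of a $C^1$ function $\varphi$ with $\varphi(v)=o(\|v\|)$. Hence $\mathbb B(q,r)$ contains the part of the graph above a disc of radius $r-o(r)$. A graph has at least the area of its base, so
$$\operatorname{vol}(\mathcal M\cap\mathbb B(q,r))\ge(1-o(1))\,b_r\qquad(r\to0).\tag{2.1}$$

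The second fact is that, for either choice $\lambda=\kappa^*$ or $\lambda=\lambda^*$,
$$\|n(a)-n(q)\|\le\lambda\|a-q\|+o(\|a-q\|)\qquad(a\to q,\ a\in\mathcal M).\tag{2.2}$$
Indeed, $n(a)-n(q)=Dn(q)(a-q)+o(\|a-q\|)$. This gives (2.2) for $\kappa^*$, because $a-q$ is a tangent vector up to an error $o(\|a-q\|)$. It gives (2.2) for $\lambda^*$, because the quotient rule yields
$$Dn(q)=-\big(I-n(q)n(q)^T\big)\frac{H_q(g)}{\|\nabla g(q)\|}$$
and $I-n(q)n(q)^T$ is an orthogonal projection.

Neither (2.1) nor (2.2) needs to be uniform in $q$.

## 3 Results

We first bound the volume of a one-sided tube, and then deduce the two probability bounds.

### 3.1 Counting with cones

**Lemma 3.1.** *Suppose that (2.2) holds at every $q\in\mathcal M$ with a constant $\lambda\ge0$. Then for every $\varepsilon>0$ and either sign,*
$$\operatorname{vol}T_\pm(\mathcal M,\varepsilon)\le\operatorname{vol}(\mathcal M)\,F(\lambda,\varepsilon).$$

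*Proof.* We treat $T_+$; for $T_-$ replace $n$ by $-n$. Fix $\mu>\lambda$ and $h>\varepsilon$. At each $a\in\mathcal M$ place the truncated cone
$$C_r(a)=\{a+s\,n(a)+w:\ 0\le s\le h,\ \ w\perp n(a),\ \ \|w\|\le r(1+\mu s)\}.$$
Its slice at height $s$ has area $b_r(1+\mu s)^{d-1}$, so its volume is $b_rF(\mu,h)$. Count the cones containing a point $y\in\mathbb R^d$ by
$$N_r(y)=\frac{\operatorname{vol}\{a\in\mathcal M: y\in C_r(a)\}}{b_r}.$$
The relation $y\in C_r(a)$ defines a closed subset of $\mathcal M\times\mathbb R^d$, so Tonelli's theorem gives
$$\int_{\mathbb R^d}N_r(y)\,dy=\operatorname{vol}(\mathcal M)\,F(\mu,h)\qquad\text{for every }r>0.\tag{3.1}$$

Now fix $y=q+t\,n(q)$ with $q\in\mathcal M$ and $0<t\le\varepsilon$. By (2.2), uniformly for $a\in\mathcal M\cap\mathbb B(q,r)$,
$$\|y-(a+t\,n(a))\|\le\|q-a\|+t\|n(q)-n(a)\|\le r(1+\lambda t)+o(r).$$
Write $y=a+s\,n(a)+w$ with $w\perp n(a)$. The left side above is at least $|s-t|$ and at least $\|w\|$. Therefore
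$$s=t+O(r),\qquad \|w\|\le r(1+\lambda t)+o(r).$$
Since $0<t<h$ and $\lambda t<\mu t$, for small $r$ we have $0\le s\le h$ and $\|w\|\le r(1+\mu s)$. That is, $y\in C_r(a)$ for every $a\in\mathcal M\cap\mathbb B(q,r)$. By (2.1),
$$\liminf_{r\to0}N_r(y)\ge1.$$

This covers every point of the $\sigma$-compact set $T_+(\mathcal M,\varepsilon)$ outside the Lebesgue null set $\mathcal M$. Fatou's lemma along $r=1/m$, together with (3.1), gives
$$\operatorname{vol}T_+(\mathcal M,\varepsilon)\le\operatorname{vol}(\mathcal M)\,F(\mu,h).$$
Let $\mu\downarrow\lambda$ and $h\downarrow\varepsilon$. $\square$

The argument uses just one representation $y=q+t\,n(q)$ of each point. For this reason crossing normals and focal points require no attention, and $\varepsilon$ can be arbitrarily large.

### 3.2 Probability of landing near the boundary

The following is Theorem 3.5 of [10].

**Theorem 3.2.** *Let $X$ be uniform in $\mathbb B(x,\sigma)$ and let $\varepsilon>0$. Let $\mathcal M\subseteq\Sigma$ be relatively open with $T(\Sigma,\varepsilon)\cap\mathbb B(x,\sigma)\subseteq T(\mathcal M,\varepsilon)$. Then*
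$$\mathbb P\{\operatorname{dist}(X,\Sigma)\le\varepsilon\}\le\frac{2\operatorname{vol}(\mathcal M)}{\kappa^*\operatorname{vol}(\mathbb B(0,1))\,d\,\sigma^d}\Big[(1+\kappa^*\varepsilon)^d-1\Big].$$

*Proof.* Let $y\in\mathbb B(x,\sigma)$ have distance at most $\varepsilon$ from $\Sigma$. As $\Sigma$ is closed, it has a point $q$ nearest to $y$, and by minimality $y-q$ is normal to $\Sigma$ at $q$. Thus $y\in T(\Sigma,\varepsilon)$, and so $y\in T(\mathcal M,\varepsilon)$. Apply Lemma 3.1 with $\lambda=\kappa^*$ to both halves of this tube, and divide by the volume of the ball. $\square$

### 3.3 Probability of misclassification

We come to the main result, Theorem 3.6 of [10].

**Theorem 3.3.** *Let $p$ be a data point with $g(p)>0$, and let $\delta=\operatorname{dist}(p,\Sigma)$. Let $X$ be uniform in $\mathbb B(0,\sigma)$, where $\sigma>\delta$, and put $\varepsilon=\sigma-\delta$. Let $\mathcal M\subseteq\Sigma$ be relatively open with*
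$$T_+(\Sigma,\varepsilon)\cap\mathbb B(p,\sigma)\subseteq T_+(\mathcal M,\varepsilon).\tag{3.2}$$
*Then*
$$\mathbb P\{\hat k(p+X)\ne\hat k(p)\}\le\frac{\operatorname{vol}(\mathcal M)}{\lambda^*\operatorname{vol}(\mathbb B(0,1))\,d\,\sigma^d}\Big[(1+\lambda^*(\sigma-\delta))^d-1\Big].\tag{3.3}$$
*If in place of (3.2) we assume*
$$T(\Sigma,\varepsilon)\cap\mathbb B(p,\sigma)\subseteq T(\mathcal M,\varepsilon),\tag{3.4}$$
*then (3.3) holds with its right side doubled.*

*Proof.* Let $y\in\mathbb B(p,\sigma)$ be misclassified, so that $g(y)\le0$. The segment from $p$ to $y$ meets $\Sigma$, at a distance of at least $\delta$ from $p$. Hence
$$t:=\operatorname{dist}(y,\Sigma)\le\|y-p\|-\delta\le\varepsilon.$$
Let $q\in\Sigma$ be nearest to $y$, so that $y=q\pm t\,n(q)$. If $t>0$, then $g$ has no zero on the segment $(q,y]$ and is therefore negative there. Since $g$ increases from $q$ in the direction $-n(q)$, the sign must be $+$. Thus $y\in T_+(\Sigma,\varepsilon)$, and this is also true if $t=0$.

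Under (3.2), all misclassified points of the ball therefore lie in $T_+(\mathcal M,\varepsilon)$. Under (3.4), they lie in $T_+(\mathcal M,\varepsilon)\cup T_-(\mathcal M,\varepsilon)$. Apply Lemma 3.1 with $\lambda=\lambda^*$, and divide by $\sigma^d\operatorname{vol}(\mathbb B(0,1))$. $\square$

**Remark 3.4.** The inclusion printed before Theorem 3.6 in [10] is (3.4), but the first display of its proof compares one-sided tubes and so relies on (3.2). For the usual choice
$$\mathcal M=\Sigma\cap\mathbb B(p,\sigma+\varepsilon),$$
both inclusions hold by the triangle inequality. Also, (3.4) implies (3.2) whenever the normal segments of length $2\varepsilon$ centred on $\Sigma$ are pairwise disjoint. For arbitrary $\mathcal M$, however, (3.4) does not imply (3.3), as Example 4.2 shows. The correction to the hypothesis is therefore needed for any proof.

## 4 Examples

### 4.1 A spherical boundary

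**Example 4.1 (Equality).** Take $g(x)=\delta^2-\|x-p\|^2$ and $\mathcal M=\Sigma$. Then $\lambda^*=1/\delta$ and $\operatorname{vol}(\mathcal M)=d\,\delta^{d-1}\operatorname{vol}(\mathbb B(0,1))$. The right side of (3.3) is
$$\frac{\delta^d}{\sigma^d}\left[\Big(\frac{\sigma}{\delta}\Big)^d-1\right]=1-\Big(\frac\delta\sigma\Big)^d,$$
which is the exact probability of misclassification. So (3.3) is sharp for all $d$ and all $\sigma>\delta$.

For $d\ge2$ the outer half of this tube is larger than the inner half. A one-sided bound therefore cannot be justified by halving the volume of the two-sided tube, which is the last step in [10]. Lemma 3.1 bounds each half directly.

The same classifier is also given by $g(x)=\delta-\|x-p\|$. For $d\ge2$ its Hessian on $\Sigma$ has eigenvalues $0$ and $-1/\delta$. Using the largest signed eigenvalue would give $\lambda^*=0$ and a bound below the true probability. This is why Definition 2.2 uses operator norms.

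### 4.2 A thin strip

**Example 4.2 (The side of the tube matters).** Let $d=2$, $p=0$, $\sigma=1$ and $g(x_1,x_2)=\psi(x_2)$. Choose $\psi$ smooth, positive on $(-0.02,\,0.01)$ and negative outside the closure of this interval, with $\psi'\neq0$ and $|\psi''/\psi'|=0.1$ at both endpoints. Then $\Sigma$ consists of two horizontal lines, and
$$\delta=0.01,\qquad\varepsilon=0.99,\qquad\lambda^*=0.1.$$
Let
$$\mathcal M=\big((-1.01,\,1.01)\times\{0.01\}\big)\ \cup\ \big((-0.2,\,0.2)\times\{-0.02\}\big).$$
This set contains the unique point of $\Sigma$ nearest to $p$, as [10] requires.

The two-sided tube around the first segment contains all points of the unit disc with $x_2\ge-0.98$. The remaining points of the disc have $x_1^2<1-0.98^2<0.2^2$, so they lie in the tube around the second segment. Hence (3.4) holds. The right side of (3.3) is
$$\frac{2.42\,(0.99+0.05\cdot0.99^2)}{\pi}<0.81.$$
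However, the correctly classified part of the disc has area at most $0.06$. The probability of misclassification is thus at least $1-0.06/\pi>0.98$, and (3.3) fails.

## 5 Conclusions

The curvature bound on the probability of misclassification follows from two local facts about the decision boundary. A small patch has asymptotically at least the area of a flat disc, and the normal turns at rate at most $\lambda^*$. Counting thin cones turns these into the sharp bound for a tube of any radius, without computing the volume element of the tube. The same count gives the bound on the probability of landing near the boundary.
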